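# Routing sets for robust network design: short proofs and a sharp correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network must often carry any demand vector from a convex uncertainty set, using a routing of a prescribed form. The 2011 preprint of Poss compares the optimal costs of six such forms. Its first main result states that two routing templates cost the same whether they cover the uncertainty set arbitrarily or are separated by a hyperplane. This result cannot be given a simpler proof, because it is false: on a network with four arcs, the two costs are 16 and 17. We prove that the equality holds for uncertainty sets of dimension at most one. In general, for non-negative costs, the hyperplane restriction loses at most a factor 3/2, and this constant is best possible. We also prove all the other cost comparisons listed as main results of the preprint, under their original assumptions, from one convexity identity.

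**Keywords:** Robust optimization; Network design; Routing template; Finite adaptability; Volume routing.

## 1 Introduction

In robust network design, capacities are bought before the demand is known, and they must suffice for every demand vector in a given set $\mathcal D$. The cost depends on how freely the routing may react to the demand. Complete freedom leads to a hard problem, see Chekuri et al. [7]. At the other extreme, the static routing of Ben-Ameur and Kerivin [2] splits each commodity among its paths in fixed proportions, called a template.

Several schemes lie in between. Ben-Ameur [1] cuts $\mathcal D$ with a hyperplane and gives each side its own template. Scutellà [14] lets two templates share $\mathcal D$ in any way, which is a case of the finite adaptability of Bertsimas and Caramanis [5]. Ben-Ameur and Żotkiewicz [3] switch templates when a commodity passes a threshold, and propose two simplified variants. Ouorou and Vial [10] use the affine recourse of Ben-Tal et al. [4].

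Poss [11] compares the costs of these schemes. We give short proofs of those of his main results that hold, and we correct the one that does not, namely the equality of the costs of the two cover-based schemes. All references to numbered statements concern the preprint [11]. The abstract of the journal version [12] does not announce this equality. We have not had access to its full text, so the failure may already be recorded there, and we claim no priority for that observation.

Two other works are close to our treatment of covers. Kedad-Sidhoum et al. [9, Example 3] cover a square by two crossing strips, to show that the convex pieces of a finitely adaptable solution cannot always form a partition. Our small counterexample realizes the same configuration in a network. El Housni and Goyal [8] show, for a different class of robust programs, that polynomially many static pieces may be hardly better than one. Our bound for two templates is similar in spirit but does not use their result.

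Section 2 defines the routing sets and states the results. Section 3 proves the comparisons that hold. Section 4 contains the counterexample and the family showing that 3/2 is sharp, and Section 5 concludes.

## 2 Robust network design

### 2.1 Problem formulation

Let $G=(V,A)$ be a directed graph and $K$ a finite set of commodities, each with a path from its source to its destination. Let $\mathcal Y^k\subseteq\mathbb R^A_+$ be the convex set of flows of value one for commodity $k$. A *template* is an element $y$ of $\prod_k\mathcal Y^k$. The *uncertainty set* $\mathcal D\subset\mathbb R^K_+$ is non-empty, compact and convex, and we write
$$\ell^k=\min_{d\in\mathcal D}d^k,\qquad u^k=\max_{d\in\mathcal D}d^k .$$

A *routing* $f$ assigns to each $d\in\mathcal D$ and $k\in K$ a non-negative flow $f^k(d)$ of value $d^k$. For a set $\mathcal F$ of routings and a cost vector $\kappa\in\mathbb R^A$, put
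$$\mathcal X(\mathcal F)=\Big\{x\in\mathbb R^A_+ : \text{some } f\in\mathcal F \text{ has } \sum_k f^k(d)\le x \text{ for all } d\in\mathcal D\Big\},$$
$$opt(\mathcal F)=\inf\{\kappa\cdot x: x\in\mathcal X(\mathcal F)\}.$$
If some $\kappa_a$ is negative, all the optimal costs below equal $-\infty$.

### 2.2 Routing frameworks

**Static routings and covers.** The load of a template $y$ is $L_y(d)=\sum_k d^ky^k$. It is linear and non-decreasing in $d$. Given capacities $x$, we say that $y$ *serves* $d$ if $L_y(d)\le x$. The first three routing sets matter here only through their feasible capacities:

- $x\in\mathcal X(\mathcal F^{\rm stat})$ if one template serves all of $\mathcal D$.
- $x\in\mathcal X(\mathcal F^{2|})$ if there are templates $y^1,y^2$ and an affine function $\varphi$ such that $y^1$ serves $\mathcal D\cap\{\varphi\le0\}$ and $y^2$ serves $\mathcal D\cap\{\varphi\ge0\}$.
- $x\in\mathcal X(\mathcal F^{2})$ if there are templates $y^1,y^2$ such that every $d\in\mathcal D$ is served by at least one of them.

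As specified in [11, Section 2.2.2], both templates must serve the demands on the hyperplane. Clearly
$$\mathcal X(\mathcal F^{\rm stat})\subseteq\mathcal X(\mathcal F^{2|})\subseteq\mathcal X(\mathcal F^2).\tag{1}$$

**Volume routings.** In the next three sets, $f^k$ depends only on $t=d^k$, and the commodities choose their parameters independently. Dropping the index $k$, with $y^1,y^2\in\mathcal Y^k$ and a threshold $h\ge0$, the flows are
$$\begin{aligned}
\mathcal F^{\rm V}:\quad &f(t)=\min(t,h)\,y^1+\max(t-h,0)\,y^2,\\
\mathcal F^{\rm VS}:\quad &f(t)=\ell\,y^1+(t-\ell)\,y^2,\\
\mathcal F^{\rm VG}:\quad &f(t)=\frac{u-t}{u-\ell}\,\ell\,y^1+\frac{t-\ell}{u-\ell}\,u\,y^2 .
\end{aligned}$$
When $\ell=u$, the last formula is replaced by $f(t)=t\,y^1$.

**Affine routings.** The set $\mathcal F^{\rm aff}$ consists of all routings that are affine functions of $d$.

### 2.3 Contributions of this paper

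The main results of [11, Section 2.3] are the following, for every cost vector:

- **(a1)** $opt(\mathcal F^2)=opt(\mathcal F^{2|})$.
- **(a2)** $opt(\mathcal F^{\rm aff})\le opt(\mathcal F^{\rm VG})\le opt(\mathcal F^{\rm VS})$ and $opt(\mathcal F^{\rm V})\le opt(\mathcal F^{\rm VS})$.
- **(b)** $opt(\mathcal F^{\rm V})=opt(\mathcal F^{\rm VS})$ under Assumption 1 below.

**Assumption 1.** *$\mathcal D$ is a polytope, and each of its vertices $d$ satisfies $d^k\in\{\ell^k,u^k\}$ for all $k\in K$.*

The polytope of Bertsimas and Sim [6] has this property when its budget is an integer.

We prove (a2) and (b) in full (Theorems 2 and 3). **Statement (a1) is false**, and so is the stronger assertion $\mathcal X(\mathcal F^2)=\mathcal X(\mathcal F^{2|})$ of [11, Theorem 1]. Both hold when $\dim\mathcal D\le1$ (Theorem 1), and both can fail when $\dim\mathcal D=2$ (Proposition 2). For arbitrary $\mathcal D$ and $\kappa\ge0$, we replace (a1) by
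$$opt(\mathcal F^2)\le opt(\mathcal F^{2|})\le opt(\mathcal F^{\rm stat})\le\tfrac32\,opt(\mathcal F^2).\tag{2}$$
No constant smaller than 3/2 bounds the ratio $opt(\mathcal F^{2|})/opt(\mathcal F^2)$ on all instances (Proposition 3).

## 3 Optimal costs

### 3.1 Methodology

As in [11], we compare costs by comparing sets. An inclusion $\mathcal F\subseteq\mathcal F'$ gives $\mathcal X(\mathcal F)\subseteq\mathcal X(\mathcal F')$, which gives $opt(\mathcal F')\le opt(\mathcal F)$. Our tool for volume routings is the identity
$$\alpha\,\mathcal Y^k+\beta\,\mathcal Y^k=(\alpha+\beta)\,\mathcal Y^k\qquad(\alpha,\beta\ge0).\tag{3}$$
It expresses the convexity of $\mathcal Y^k$, and it remains true when $\alpha+\beta=0$.

### 3.2 Routings based on covers

**Theorem 1.**

1. *If $\dim\mathcal D\le1$, then $\mathcal X(\mathcal F^{2|})=\mathcal X(\mathcal F^2)$.*
2. *For every uncertainty set and every $\kappa\ge0$, the inequalities (2) hold.*

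*Proof.* Let $x\in\mathcal X(\mathcal F^2)$, with templates $y^1,y^2$.

1\. The demands served by each template form a closed convex subset of the segment $\mathcal D$. If one of these subsets contains both endpoints, then $x\in\mathcal X(\mathcal F^{\rm stat})$. Otherwise each contains one endpoint, and they have a common point because $\mathcal D$ is connected. The hyperplane orthogonal to $\mathcal D$ through this point shows that $x\in\mathcal X(\mathcal F^{2|})$. The reverse inclusion is in (1).

2\. By (1), only the last inequality needs a proof. Since $opt$ is an infimum and capacities may be increased slightly, we can assume $x>0$. It suffices to show that $\frac32x\in\mathcal X(\mathcal F^{\rm stat})$.

The congestion $c_i(d)=\max_a L_{y^i}(d)_a/x_a$ is continuous, non-decreasing and positively homogeneous, and $\min(c_1,c_2)\le1$ on $\mathcal D$. Let $1+\gamma_i$ be the maximum of $c_i$ on $\mathcal D$, attained at $d_i$. If some $\gamma_i\le0$, then $y^i$ serves all of $\mathcal D$ and we are done. Suppose that $\gamma_1,\gamma_2>0$. The demand
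$$d=\frac{(1+\gamma_2)\,d_1+(1+\gamma_1)\,d_2}{2+\gamma_1+\gamma_2}\in\mathcal D$$
dominates each of its two summands, so
$$1\ge\min\big(c_1(d),c_2(d)\big)\ge\frac{(1+\gamma_1)(1+\gamma_2)}{2+\gamma_1+\gamma_2}.$$
Hence $\gamma_1\gamma_2\le1$, and therefore $\gamma_1+\gamma_2\ge2\sqrt{\gamma_1\gamma_2}\ge2\gamma_1\gamma_2$.

Consider the template $y=(\gamma_2y^1+\gamma_1y^2)/(\gamma_1+\gamma_2)$. At any $d\in\mathcal D$, one congestion is at most $1$, and the other, say $c_i$, is at most $1+\gamma_i$. Thus
$$L_y(d)\le\frac{\gamma_2c_1(d)+\gamma_1c_2(d)}{\gamma_1+\gamma_2}\,x\le\Big(1+\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}\Big)x\le\tfrac32\,x.\qquad\square$$

### 3.3 Volume routings and affine routings

The next two theorems give (a2) and (b). The idea of matching two routings at $\ell$ and $u$ comes from [11], and the inclusion $\mathcal F^{\rm VS}\subseteq\mathcal F^{\rm V}$ from [3]. The simplification is that (3) replaces the explicit formulas for the new templates, together with the case distinctions needed to avoid dividing by zero. We work one commodity at a time and drop the index $k$.

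**Theorem 2.** *For every uncertainty set, $\mathcal F^{\rm VS}\subseteq\mathcal F^{\rm V}$ and $\mathcal F^{\rm VS}\subseteq\mathcal F^{\rm VG}\subseteq\mathcal F^{\rm aff}$.*

*Proof.* The first inclusion is the choice $h=\ell$. The last holds because the formula for $\mathcal F^{\rm VG}$ is affine. Now let $f(t)=\ell y^1+(t-\ell)y^2$. By (3), $f(u)=uz$ for some $z\in\mathcal Y$. The flow of type $\mathcal F^{\rm VG}$ with templates $y^1,z$ agrees with $f$ at $\ell$ and $u$. Both are affine in $t$, so they are equal. $\square$

**Theorem 3.** *Under Assumption 1, $\mathcal X(\mathcal F^{\rm V})=\mathcal X(\mathcal F^{\rm VS})$.*

*Proof.* One inclusion follows from Theorem 2. For the other, let $f\in\mathcal F^{\rm V}$ respect the capacities $x$. Its coefficients $\min(t,h)$ and $\max(t-h,0)$ are non-negative and non-decreasing, and they add up to $t$. So (3) gives $z^1,z^2\in\mathcal Y$ with
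$$f(\ell)=\ell z^1,\qquad f(u)-f(\ell)=(u-\ell)z^2 .$$
The routing $g\in\mathcal F^{\rm VS}$ with these templates agrees with $f$ at $\ell$ and $u$ for every commodity, hence at every vertex of $\mathcal D$. The total load of $g$ is affine in $d$ and at most $x$ at the vertices, so it is at most $x$ on $\mathcal D$. $\square$

Theorem 2 of [11] also gives criteria for the inclusions to be strict, which are not needed for (a2) or (b). We prove the first as stated there, and the second under an added positivity assumption.

**Proposition 1.** *Suppose that every commodity has at least two distinct paths.*

1. *$\mathcal F^{\rm VS}\ne\mathcal F^{\rm VG}$ if and only if $0<\ell^k<u^k$ for some $k$.*
2. *If $\ell^k>0$ for all $k$, then $\mathcal F^{\rm VG}=\mathcal F^{\rm aff}$ if and only if $\mathcal D$ is a point or a segment orthogonal to no coordinate axis.*

*Proof.* For the commodity under consideration, let $p,q$ be the incidence vectors of two paths, with an arc $a$ in $p$ but not in $q$.

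1\. If $\ell=0$ or $\ell=u$, both formulas describe exactly the static flows. If $0<\ell<u$, the flow of type $\mathcal F^{\rm VG}$ with templates $p,q$ decreases on $a$, whereas flows of type $\mathcal F^{\rm VS}$ never decrease.

2\. The condition says that every coordinate is injective on $\mathcal D$. If it holds, each component $f^k$ of an affine routing is an affine function of $d^k$. It is then of type $\mathcal F^{\rm VG}$, with templates $f^k(\ell)/\ell$ and $f^k(u)/u$.

If it fails, two demands agree in some coordinate $k$ and differ in another coordinate $j$. The affine flow $\frac12d^k(p+q)+\varepsilon d^j(p-q)$ has value $d^k$. It is non-negative for small $\varepsilon>0$, since $\ell^k>0$, and it is not a function of $d^k$ alone. Routing the other commodities statically gives an element of $\mathcal F^{\rm aff}\setminus\mathcal F^{\rm VG}$. $\square$

The positivity assumption cannot simply be dropped. Take an acyclic graph with two commodities and $\mathcal D=\operatorname{conv}\{0,e_1,e_2\}$. A flow of value zero is then zero, so an affine $f^k$ vanishes on the edge $\{d^k=0\}$ and equals $d^kf^k(e_k)$. Thus $\mathcal F^{\rm aff}=\mathcal F^{\rm stat}=\mathcal F^{\rm VG}$, although $\dim\mathcal D=2$. Compare Poss and Raack [13, Proposition 8].

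## 4 Covers that a hyperplane cannot replace

Some commodities in this section have a single path, as in the examples of [11]. This is inessential. Replacing every arc by two parallel copies of the same cost gives every commodity several paths. It changes neither $opt(\mathcal F^2)$ nor $opt(\mathcal F^{2|})$: in one direction use only one copy, and in the other add the flows and the capacities of the two copies.

### 4.1 $opt(\mathcal F^2)$ can be strictly smaller than $opt(\mathcal F^{2|})$

**Proposition 2.** *There is an instance with four arcs of unit cost and a two-dimensional polytope $\mathcal D$ for which $opt(\mathcal F^2)=16$ and $opt(\mathcal F^{2|})=17$.*

*Proof.* The graph consists of an upper path $s\to a\to t$ and a lower path $s\to b\to t$. One commodity goes from $s$ to $t$ and has constant demand $1$. Each arc also carries a commodity of its own, from its tail to its head, with demands
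$$(d^{sa},d^{at},d^{sb},d^{bt})=(2+\xi,\;2-\xi,\;2+\eta,\;2-\eta),\qquad|\xi|+|\eta|\le2 .$$
A template is determined by the fraction $\tau\in[0,1]$ of the $s$–$t$ commodity sent on the upper path. The loads are $2\pm\xi+\tau$ on the upper arcs and $2\pm\eta+(1-\tau)$ on the lower arcs. Every arc needs capacity at least $4$ for its own commodity.

With capacity $4$ everywhere, $\tau=1$ serves the strip $|\xi|\le1$, and $\tau=0$ serves the strip $|\eta|\le1$. These strips cover $\mathcal D$, so $opt(\mathcal F^2)=16$.

Now take any hyperplane, and a closed side of it that contains the centre $(\xi,\eta)=(0,0)$. The centre is the midpoint of $(\pm2,0)$ and also of $(0,\pm2)$, so this side contains a point of each pair. If $\tau$ is its template, some upper arc needs capacity $4+\tau$ and some lower arc needs $5-\tau$. The total cost is therefore at least
$$(4+\tau)+(5-\tau)+4+4=17 .$$
This value is attained by using $\tau=1$ for $\xi\le1$ and $\tau=0$ for $\xi\ge1$, with capacity $5$ on arc $at$ and $4$ elsewhere. $\square$

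The example also locates the error in [11]. The proof of Lemma 2 there separates $\operatorname{conv}(\mathcal D^1\setminus\mathcal D^2)$ from $\operatorname{conv}(\mathcal D^2\setminus\mathcal D^1)$ by a hyperplane, where $\mathcal D^1,\mathcal D^2$ are convex sets covering $\mathcal D$. For the two strips above, both hulls contain a neighbourhood of the centre in $\mathcal D$. No hyperplane that cuts $\mathcal D$ can separate them.

### 4.2 The factor 3/2 is best possible

**Proposition 3.** *For every integer $m\ge2$, there is an instance with costs in $\{0,1\}$ and a polytope $\mathcal D$ such that*
$$0<opt(\mathcal F^2)\le2m^2+8m\qquad\text{and}\qquad opt(\mathcal F^{2|})\ge3m^2-2m .$$

*Proof.* Let $n=m^2$, let $P$ and $Q$ be disjoint sets of $n$ nodes, and put $N=P\cup Q$. Each $v\in N$ has an arc of cost $1$ to a sink $t$. For each $(p,q)\in P\times Q$, add a node $s_{pq}$ with arcs of cost $0$ to $p$ and to $q$. We ignore the capacities of these free arcs.

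There is a commodity from each $v\in N$ to $t$, and one from each $s_{pq}$ to $t$. For $w\in\mathbb R^N_+$, define the demand $d(w)$ by
$$d^v=w_v,\qquad d^{pq}=\frac{w_p+w_q}{n}.$$
Let $\Delta=\operatorname{conv}\{e_v:v\in N\}$ and $B=[0,1/m]^N$, and take $\mathcal D=d(\Delta+B)$. Every arc $vt$ needs capacity at least $1$, so $opt(\mathcal F^2)>0$.

*Upper bound.* Write $w=\lambda+z$ with $\lambda\in\Delta$ and $z\in B$. Suppose that $\sum_{p\in P}\lambda_p\le\frac12$, and use the template that sends every commodity $pq$ through $p$. The load on $qt$ is $w_q\le1+1/m$. The load on $pt$ is
$$2w_p+\frac1n\sum_{q\in Q}w_q\le\Big(1+\frac2m\Big)+\Big(\frac1n+\frac1m\Big)\le1+\frac4m .$$
Otherwise $\sum_{q\in Q}\lambda_q\le\frac12$, and the symmetric template obeys the same bounds. Hence $opt(\mathcal F^2)\le2n(1+4/m)=2m^2+8m$.

*Lower bound.* Let $x\in\mathcal X(\mathcal F^{2|})$, with affine function $\varphi$ and templates $y^1,y^2$. The function $\psi(w)=\varphi(d(w))$ is affine. Put
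$$I=\{v\in N:\psi>0\text{ on }e_v+B\},\qquad J=\{v\in N:\psi<0\text{ on }e_v+B\}.$$
Suppose that both sets have at least $m$ elements. Then the averages $b_I$ and $b_J$ of their unit vectors both lie in $B$. The number $\psi(b_I+b_J)$ is the average of $\psi(e_v+b_J)$ over $v\in I$, so it is positive. It is also the average of $\psi(e_v+b_I)$ over $v\in J$, so it is negative. This is a contradiction. Exchanging the two sides if necessary, we may assume that $|I|<m$.

For each $v\notin I$, some $w\in e_v+B$ has $\psi(w)\le0$. The template $y^1$ serves $d(w)\ge d(e_v)$, so it also serves $d(e_v)$. Therefore
$$x_{vt}\ge1+\frac1n\sum_{(p,q):\,v\in\{p,q\}}(y^1)^{pq}_{vt}\qquad(v\notin I).$$
Add these inequalities. There are at least $2n-m$ nodes outside $I$, and at least $n^2-mn$ pairs $(p,q)$ with both ends outside $I$. Each such pair contributes $1/n$, because $(y^1)^{pq}_{pt}+(y^1)^{pq}_{qt}=1$. The cost is thus at least $(2n-m)+(n-m)=3m^2-2m$. $\square$

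The ratio $opt(\mathcal F^{2|})/opt(\mathcal F^2)$ on these instances is at least $(3m-2)/(2m+8)$, which tends to $3/2$.

## 5 Concluding remarks

The cost comparisons of [11] for volume and affine routings hold as stated, and they follow in a few lines from the convexity of the set of templates. The equality for covers holds in dimension at most one and fails already in dimension two. For non-negative costs, a second template saves at most one third of the static cost. There are instances where an arbitrary cover achieves almost all of this saving and a hyperplane achieves almost none of it.

In [11, Corollary 2], the NP-hardness of network design with $\mathcal F^2$ is deduced from the false equality. That deduction is therefore invalid, and we make no claim here about the hardness statement itself.
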